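# Choosing a Fix without Leaving the Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause diagnosis by in-distribution interventions (IDI) tests a fix by redrawing the fixed nodes and their descendants. If the fix is named in advance and covers the root causes, the repaired sample follows the training distribution. An algorithm, however, chooses its fixes from the anomalous sample, which biases the values it keeps. We ask how far out of distribution this can lead. The answer is governed by the *width* $w$ of the nodes eligible in the incident at hand, that is, the largest number of them with no directed path between any two. Under any rule that fixes at most $k\le w$ of them, an event of training probability $p$ stays rare once $\ln(1/p)$ is well above $k\ln(10w/k)$. This holds for all graphs and mechanisms, even when a fix changes which nodes are eligible. The threshold is optimal up to a constant factor, and its leading constant is optimal as $w/k\to\infty$. Counterfactual fixes have no such guarantee, even on a chain with exact abduction. We deduce error bounds for IDI that hold simultaneously over all covering fixes.

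## 1 Introduction

When a cloud service raises an alarm, an operator wants to know which components to repair. Causal methods for root cause diagnosis (RCD) answer by simulating repairs in a structural causal model (SCM). The model is learned from normal operation and can be trusted only on normal inputs.

Nagalapatti et al. (2025) designed IDI around this constraint. IDI screens for anomalous nodes with normal parents. It then assesses sets of these candidates by redrawing them and everything downstream. Fixing the true root cause in this way erases every value the fault could have touched, and the authors bound the resulting error on chain graphs.

Their analysis concerns one fix specified in advance. The algorithm reads its candidates off the test sample and compares many subsets of them. A set chosen in this way carries information about the values left in place. The repaired sample can therefore be far from the training distribution even though every fault has been erased. This raises our question: **is an in-distribution intervention still in distribution after it has been chosen?**

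We show that the cost of choosing depends only on the budget $k$ and on the width of the eligible nodes *in the observed sample*. The size, depth and width of the whole graph play no role. The main tool is a maximal inequality over a random partial order (Theorem 1). We prove a matching lower bound, which also shows that counterfactual fixes pay for the number of nodes (Theorem 2). We then treat IDI's screen (Theorem 3) and fitted models (Corollary 2).

## 2 Related Work

**Guarantees for RCD.** Budhathoki et al. (2022) attribute outliers by redrawing exogenous variables. Orchard et al. (2025) give guarantees for a single root cause in polytrees. Haghighat and Janzing (2026) bound the likelihood of a pathway from given root causes, assuming monotonicity. The corrections in the last two works grow with the number of nodes. We know of no earlier analysis of the distribution produced by a selected fix in RCD.

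**Adaptive selection.** General bounds charge for the description length or information content of a choice (Dwork et al., 2015; Russo and Zou, 2016). For a fix on a chain of $n$ nodes, this charge can already be $\ln n$.

**Maximal inequalities.** The closest result is Cairoli's (1970) multiparameter form of Doob's inequality. With Dilworth's (1950) partition of a width-$w$ order into $w$ chains, it bounds the maximum over all interventions in $L^q$ with constant $(q/(q-1))^{\mathrm{width}(\mathcal G)}$. Related estimates concern iterated maximal operators (Hagelstein and Parissis, 2013) and several filtrations (Cichomski and Osękowski, 2022).

These results fix the filtrations in advance. Here the order is random, each fix changes it, and its width is known only before the fix. Building the chains while the sample is revealed is also costly, since online chain partition can require $\binom{w+1}{2}$ chains (Felsner, 1997). Our proof never needs a common partition. On one chain it is a variant of the dual argument for Doob's inequality (Garsia, 1973).

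## 3 Problem Formulation

### 3.1 Training and Test Setup

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,n\}$ with target $n$. Write $i\prec j$ if $i$ is a strict ancestor of $j$. Let $\mathrm{De}(\alpha)$ consist of $\alpha$ and its descendants. An *antichain* is a set of pairwise incomparable nodes. The *width* of a set is the size of its largest antichain.

The oracle SCM is $X_i=f_i(\mathrm{Pa}_i,\epsilon_i)$, with independent noises and arbitrary measurable $f_i$ on standard Borel spaces. It defines the training law $P$ and the conditionals $P_i(\cdot\mid\mathrm{Pa}_i)$. We write $Ph$ for the mean of $h$ under $P$.

The test sample $x\sim Q$ has a fixed, unknown set $R$ of root causes. Let $V_0$ be the set of nodes outside $\mathrm{De}(R)$.

**Assumption 1.** The vector $x_{V_0}$ has the same law under $Q$ and $P$.

This covers the root cause distribution of Nagalapatti et al. and arbitrary mechanism changes at $R$. Several root causes may lie on one path.

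### 3.2 Qualifying Fixes

**Definition 1.** The *interventional fix* at $\alpha$ keeps $x$ outside $\mathrm{De}(\alpha)$ and redraws the other nodes from $P_i$ in topological order. Its law is $P_x^\alpha$. The *counterfactual fix* redraws $\epsilon_j$ for $j\in\alpha$ only, and then recomputes the nodes.

**Definition 2.** A set $C=C(x)$ is an *eligible set* if, for each $j$, the values of the strict ancestors of $j$ determine whether $j\in C$.

Examples are the set of all nodes, and the services that a request visits when routing is decided upstream. Screens that also inspect $x_j$ are treated in Section 5.

**Definition 3.** A fix $\alpha$ is *covering* if $R\subseteq\mathrm{De}(\alpha)$. Let $\mathcal F_k(C)$ be the family of covering fixes for which $\alpha\cap V_0$ lies in $C$ and has at most $k$ minimal elements. The *realized width* is $W=\mathrm{width}(C\cap V_0)$.

The observable quantity $\mathrm{width}(C)$ bounds $W$. When $W\le w$, the budget $k=w$ imposes no restriction.

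A covering fix named in advance satisfies $\mathbb E_Q[P_x^\alpha h]=Ph$. To control every selection rule, we must move a maximum over $\alpha$ inside this expectation.

## 4 Interventions vs. Counterfactuals after Selection

**Definition 4.** For integers $1\le k\le w$ and $p\in(0,1]$, put $\Lambda=k\ln(10w/k)$, $L=\ln(1/p)$ and
$$\Psi_{k,w}(p)=\min\Big\{e^{-(\sqrt L-\sqrt\Lambda)_+^2},\ \ p\,\big(14w(k+L)\big)^k\Big\}.$$
Set $\Psi_{k,w}(0)=0$, and $\Psi_{k,w}(p)=1$ for $p>1$.

**Theorem 1.** *Let $C$ be an eligible set, $1\le k\le w$ and $1<q<\infty$. For every $h\ge0$,*
$$\Big\|\mathbf 1[W\le w]\max_{\alpha\in\mathcal F_k(C)}P_x^\alpha h\Big\|_{L^q(Q)}\le N_q\|h\|_{L^q(P)},\tag{1}$$
*where*
$$N_q=\min\Big\{\Big(\frac{10w}{k}\Big)^{k/(q-1)},\ \Big(\frac{5wkq}{q-1}\Big)^k\Big\}.$$
*In particular, if $0\le h\le1$ and $Ph\le p$, then*
$$\mathbb E_Q\Big[\mathbf 1[W\le w]\max_{\alpha\in\mathcal F_k(C)}P_x^\alpha h\Big]\le\Psi_{k,w}(p).\tag{2}$$

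*Proof Sketch:* We undo the fix one node at a time, in random order, and track the density of the repaired sample. Given that sample, the posterior law of the fix assigns each node a subinterval of $[0,1]$. Comparable nodes receive disjoint intervals, so the width limits how many intervals overlap. Undoing one of $s$ fixes then costs $\ln(w/s)+O(1)$. These costs sum to at most $\Lambda$.

**Remark:** With $h=\mathbf 1_B$, inequality (2) bounds the chance that a selected fix lands in a region $B$ that is rare in training. The first term of $\Psi$ gives the threshold $L\approx\Lambda$. The second shows that very small probabilities grow only by a polylogarithmic factor. Nothing is assumed about the width in other incidents or after the fix.

**Corollary 1.** *Suppose a rule always selects a covering fix with $\alpha\cap V_0\subseteq C$. Then the law $\nu$ of the repaired sample satisfies $\mathrm{KL}(\nu\|P)\le3\,\mathbb E[W]+\ln2$.*

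For the converse, put $\lambda(d)=1/32$ if $d<e^{12}$, and $\lambda(d)=\ln d-2\ln\ln d-6$ otherwise.

**Theorem 2.** *Let $\mathcal G$ be any graph in which every other node is an ancestor of the target. Let $S$ be a set of $m$ non-target nodes, and let $1\le k\le m$. There are an SCM on $\mathcal G$ with $R=\{n\}$, an event $B$ determined by the target's parents, and a rule selecting $n$ and at most $k$ nodes of $S$, such that*
$$\ln\frac1{P(B)}\ge k\,\lambda(\lfloor m/k\rfloor)$$
*and the counterfactual fix lands in $B$ with probability at least $1/3$. If $S$ is an antichain, the same holds for the interventional fix.*

*Proof Sketch:* Split $S$ into $k$ groups. In each group, a sparse covering code can usually be reached by redrawing one well-chosen node.

**Remark:** Take $C=S$ to be an antichain of size $w$. The threshold $\Lambda$ then has the right order for all $k\le w$, and the right leading constant as $w/k\to\infty$. Some restriction like Definition 2 is necessary, because otherwise the selected nodes could themselves be declared the eligible set.

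Next take a chain with every node eligible. Interventions have threshold at most $\ln10$. Counterfactuals have threshold at least $(1-o(1))\ln n$ with one selected node, and $\Omega(n)$ with no budget. This advantage of interventions holds with the oracle SCM, so it is separate from the abduction error that motivated IDI.

## 5 Application to IDI

**Step 1: the anomaly condition.** Let $\mathcal R_{\rm cand}$ be the output of any screen that decides on $j$ from $x_j$ and its ancestors. IDI's screen is one example. Because the screen inspects $x_j$, its output need not be an eligible set.

We enlarge it slightly. For each node, independently draw a fix value from $P_j(\cdot\mid\mathrm{Pa}_j)$, using the observed parents. Let $\mathcal R^+$ contain the nodes that pass the screen with their observed value or with this fix value. Put $W^+=\mathrm{width}(\mathcal R^+\cap V_0)$.

**Theorem 3.** *If $1\le k\le w$, $0\le h\le1$ and $Ph\le p$, then*
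$$\mathbb E\Big[\mathbf 1[W^+\le w]\max_{\alpha\in\mathcal F_k(\mathcal R_{\rm cand})}P_x^\alpha h\Big]\le2^k\,\Psi_{k,w}(p).\tag{3}$$
*Moreover, the screen's behavior in normal operation controls $W^+$:*

1. *$\mathbb E[W^+]\le2\,\mathbb E_P|\mathcal R_{\rm cand}|$.*
2. *If $P(\mathrm{width}(\mathcal R_{\rm cand})\ge t)\le e^{-9t}$ for all integers $t>w$, then $\Pr(W^+>w)\le e^{-w}$.*

*Proof Sketch:* We use the symmetrization familiar from tangent sequences (de la Peña and Giné, 1999). Each node draws two values, and a coin decides which is observed. Membership in $\mathcal R^+$ is settled before the coin is tossed, so Theorem 1 applies to the coins.

**Step 2: the fix condition.** Fix a fitted SCM on $\mathcal G$, with conditionals $\hat P_i$ and interventional laws $\hat P_x^\alpha$. Its error on the training distribution, in total variation distance, is
$$\eta=\sum_i\mathbb E_P\,\mathrm{tvd}\big(P_i(\cdot\mid\mathrm{Pa}_i),\hat P_i(\cdot\mid\mathrm{Pa}_i)\big).$$
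Let $A$ be the event that the target is anomalous. For a quantity $Z_\alpha(x)$, abbreviate
$$\langle Z_\alpha\rangle=\mathbb E_Q\Big[\mathbf 1[W\le w]\max_{\alpha\in\mathcal F_k(C)}Z_\alpha\Big].$$

**Corollary 2.** *With $\Psi=\Psi_{k,w}$, the following hold.*

*(a)* $\langle\mathrm{tvd}(P_x^\alpha,\hat P_x^\alpha)\rangle\le\Psi(\eta)$.

*(b)* $\langle\hat P_x^\alpha(A)\rangle\le\Psi(P(A)+\eta)$.

*(c) Suppose both models have additive noise, each $\hat f_i$ is $K$-Lipschitz in every argument, and $|f_i-\hat f_i|\le M$. Put $e_i=P|f_i-\hat f_i|$. Let $d_i$ be the 1-Wasserstein distance between the true and fitted noise laws. Let $\kappa_i$ be the sum of $K^{\rm length}$ over directed paths from $i$ to $n$, with $\kappa_n=1$. Then the 1-Wasserstein distance $\Delta_\alpha$ between the two laws of the repaired target satisfies*
$$\langle\Delta_\alpha\rangle\le\sum_i\kappa_i\big(M\Psi(e_i/M)+d_i\big).$$

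*All three bounds hold for IDI's screen, with $\mathcal R_{\rm cand}$, $W^+$ and $2^k\Psi$ in place of $C$, $W$ and $\Psi$.*

**Remark:** Parts (a) and (b) need no invertibility or smoothness, and have no factor exponential in depth. Part (b) says when all covering sets pass the fix test simultaneously, a property that IDI's Shapley step appeals to. Part (c) accommodates IDI's sampling of empirical residuals. The threshold in (a) is optimal in the same sense as $\Lambda$ (Appendix B.3).

## 6 Toy Examples

**A wide screen.** Let the target have one faulty parent and $m$ healthy, independent standard Gaussian parents. Flag values above $\tau$, and fix every flagged parent. The healthy parents' sum, divided by $\sqrt m$, now has mean $-\sqrt{m/2\pi}\,e^{-\tau^2/2}$ and bounded variance. For large $m$, simply fixing all candidates probes the target's mechanism far outside its training range.

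**A narrow request in a wide system.** Take $T$ layers of $m$ replicas, with consecutive layers fully connected. A request makes $w$ concurrent calls, each routed according to the values in the previous layer. A fix reroutes the later hops, so we cannot condition on the route. The graph has width $m$, but the visited nodes have width at most $w$. Theorem 1 gives a bound free of both $m$ and $T$.

**A long chain.** Let $X_i=X_{i-1}+\epsilon_i$, with $X_0=0$, standard Gaussian noise and a fault at the target. Counterfactually fixing every node with a positive residual moves the mean of $X_{n-1}$ by $\sqrt{(n-1)/2\pi}$ standard deviations. Every selected intervention obeys (2) with $k=w=1$.

## 7 Limitations and Conclusion

**Limitations:** (1) Our bounds concern covering fixes. Other fixes leave a fault in place, and we do not claim that IDI ranks the true root causes first. (2) The best base in (1) is open. Sharpness of Doob's constant on independent long chains shows that $10$ cannot be lowered below $e$. When the whole graph is narrow, Cairoli's constant is better for $k=w$. (3) The event in (3) uses $\mathcal R^+$, and we control its width through $\mathcal R_{\rm cand}$ only in distribution. (4) We report no experiments.

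**Conclusion:** Choosing $k$ interventions among eligible nodes of width $w$ costs $\Theta(k\ln(ew/k))$ nats in the worst case. A fitted model can therefore be searched over covering fixes in a very large system, provided the incident itself is narrow.

## A Preliminaries

We regard functions of a normal sample as functions of the noises. Let $E_\alpha$ integrate out $\epsilon_{\mathrm{De}(\alpha)}$. By Fubini's theorem, $E_\alpha$ is self-adjoint and $E_\alpha E_\beta=E_{\alpha\cup\beta}$. In particular, if $j\in\alpha$ and $\psi$ does not depend on $\epsilon_{\mathrm{De}(j)}$, then
$$\mathbb E[\psi\,E_{\alpha\setminus j}\,g]=\mathbb E[\psi\,E_\alpha g].\tag{4}$$

**Removing the root causes.** Let $\alpha$ be covering, and let $\gamma$ be the antichain of minimal elements of $\alpha\cap V_0$. Then $\mathrm{De}(\alpha)=\mathrm{De}(R)\cup\mathrm{De}(\gamma)$.

The set $V_0$ contains all ancestors of its members, so it carries an SCM of its own. By Assumption 1, we may generate $x_{V_0}$ from that SCM. Then
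$$P_x^\alpha h=E_\gamma h_0,\qquad h_0:=E_Rh.\tag{5}$$
The function $h_0$ depends only on $\epsilon_{V_0}$, has mean $Ph$, and satisfies $\|h_0\|_q\le\|h\|_{L^q(P)}$.

**Visible nodes.** For an antichain $\alpha\subseteq C$, let $C_\alpha$ be the set of nodes of $C$ that have no strict ancestor in $\alpha$. Note that $\alpha\subseteq C_\alpha$.

## B Proofs

### B.1 Random antichains

**Lemma 1.** *Let $C$ be a fixed finite partial order, of any width. Let $\alpha$ be a random antichain in $C$ that always satisfies $|\alpha|\le s$ and $\mathrm{width}(C_\alpha)\le w$. Put*
$$u_j=\Pr(j\in\alpha),\qquad t_j=\Pr(j\in\mathrm{De}(\alpha)).$$

*(a) We have $\sum_ju_j\ln(1/t_j)\le s\,c_s$, where $c_s=\ln(ew/s)+s/(4w)$ and terms with $u_j=0$ are omitted.*

*(b) If $\alpha$ is never empty, some chain has $\sum u_j\ge1/(4w)$.*

*Proof.* Since $\alpha$ is an antichain, $t_j-u_j=\Pr(j\notin C_\alpha)$. Also, every fixed antichain $T$ satisfies
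$$\sum_{j\in T}\Pr(j\in C_\alpha)=\mathbb E|T\cap C_\alpha|\le w.\tag{6}$$

(a) Give node $j$ the interval $I_j=(t_j-u_j,\,t_j]$. If $i\prec j$, then $t_i\le t_j-u_j$, so $I_i$ and $I_j$ are disjoint. Hence the nodes whose intervals contain a given $y\in(0,1)$ form an antichain. Each of them lies in $C_\alpha$ with probability greater than $1-y$. By (6), their number $m(y)$ is at most $w/(1-y)$. Moreover, $\int_0^1m=\sum_ju_j\le s$.

The function $\ln(1/y)$ is positive and decreasing. Under these two constraints, its integral against $m$ is largest when $m=w/(1-y)$ on $(0,1-e^{-s/w})$ and $m=0$ elsewhere. Substituting $y=1-e^{-v/w}$ gives
$$\sum_ju_j\ln\frac1{t_j}\le\int_0^1m(y)\ln\frac1y\,dy\le\int_0^s\ln\frac1{1-e^{-v/w}}\,dv.$$
Since $1-e^{-z}\ge ze^{-z/2}$, the last integral is at most $\int_0^s\big(\ln\frac wv+\frac v{2w}\big)dv=s\,c_s$.

(b) Let $S=\{j\in C:\Pr(j\in C_\alpha)\ge1/2\}$. By (6), $S$ has width at most $2w$.

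If $S=C$, then $\sum_Su_j\ge1$. Otherwise take a minimal $j\in C\setminus S$. Its strict ancestors in $C$ all lie in $S$, and $\sum_{i\prec j}u_i\ge\Pr(j\notin C_\alpha)>1/2$. In both cases $\sum_Su_j\ge1/2$. Dilworth's theorem covers $S$ by at most $2w$ chains, and one of them has the required mass. ∎

### B.2 The maximal inequality

**Proposition 1.** *Consider a finite directed acyclic graph with independent noises. Suppose that the noises of the strict ancestors of $j$ determine whether $j\in C$. For $1\le k\le w$ and $h\ge0$, define*
$$\mathcal Mh=\mathbf 1[\mathrm{width}(C)\le w]\,\max\{E_\alpha h:\ \alpha\subseteq C\text{ an antichain},\ |\alpha|\le k\}.$$
*Then $\|\mathcal Mh\|_q\le N_q\|h\|_q$. If $0\le h\le1$ and $\mathbb Eh\le p$, then $\mathbb E\,\mathcal Mh\le\Psi_{k,w}(p)$.*

*Proof.* Put $r=q/(q-1)$. An *$s$-selection* is a family $g=(g_\alpha)$ of bounded nonnegative functions, indexed by antichains of size at most $s$, such that $g_\alpha$ vanishes unless $\alpha\subseteq C$ and $\mathrm{width}(C)\le w$. Write
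$$a_\alpha=E_\alpha g_\alpha,\qquad D=\sum_\alpha a_\alpha.$$
When $g_\alpha$ is the probability of choosing $\alpha$, the function $D$ is the density of the repaired sample.

**Step 1: what survives the fix.** We claim that wherever $a_\alpha>0$, we have $\alpha\subseteq C$ and $\mathrm{width}(C_\alpha)\le w$.

If $a_\alpha(\epsilon)>0$, then $g_\alpha(\tilde\epsilon)>0$ for some $\tilde\epsilon$ that agrees with $\epsilon$ outside $\mathrm{De}(\alpha)$. A node with no strict ancestor in $\alpha$ has no strict ancestor in $\mathrm{De}(\alpha)$. Its eligibility is therefore the same at both points. Thus
$$\alpha\subseteq C_\alpha(\epsilon)=C_\alpha(\tilde\epsilon)\subseteq C(\tilde\epsilon),$$
which proves the claim.

**Step 2: undoing one fix.** Let $1\le s\le k$. Form an $(s-1)$-selection $g'$ as follows. For each $j\in\alpha$, move a fraction $1/s$ of $g_\alpha$ to the index $\alpha\setminus j$. Leave the remaining fraction $1-|\alpha|/s$ at $\alpha$. Then $\sum g'_\alpha=\sum g_\alpha$, and the density associated with $g'$ is
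$$D'=\sum_\alpha\Big(1-\frac{|\alpha|}s\Big)a_\alpha+\frac1s\sum_\alpha\sum_{j\in\alpha}E_{\alpha\setminus j}\,g_\alpha.\tag{7}$$

**Step 3: the first comparison.** Let $A_j=\sum_{\beta:\,j\in\mathrm{De}(\beta)}a_\beta$. This function is at most $D$ and does not depend on $\epsilon_{\mathrm{De}(j)}$. For $j\in\alpha$, identity (4) gives
$$\mathbb E[D^{r-1}E_{\alpha\setminus j}\,g_\alpha]\ge\mathbb E[A_j^{r-1}E_{\alpha\setminus j}\,g_\alpha]=\mathbb E[A_j^{r-1}a_\alpha].$$

At a point with $D>0$, the weights $a_\alpha/D$ define a random antichain. By Step 1 it satisfies the hypotheses of Lemma 1, and $t_j=A_j/D$. Using (7), then Jensen's inequality, and then Lemma 1(a),
$$\begin{aligned}
\mathbb E[D^{r-1}D']&\ge\mathbb E\Big[D^r\Big(1-\sum_j\frac{u_j}s+\sum_j\frac{u_j}s\,t_j^{r-1}\Big)\Big]\\
&\ge\mathbb E\Big[D^r\exp\Big(-\frac{r-1}s\sum_ju_j\ln\frac1{t_j}\Big)\Big]\\
&\ge e^{-(r-1)c_s}\,\mathbb E[D^r].
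\end{aligned}$$
Hölder's inequality bounds the left side by $\|D\|_r^{r-1}\|D'\|_r$. Therefore
$$\|D\|_r\le e^{(r-1)c_s}\|D'\|_r.\tag{8}$$

**Step 4: the second comparison.** Put $U_j=\sum_{\alpha\ni j}a_\alpha$. Let $\Gamma_j$ be the largest sum of the $U_i$ along a chain ending at $j$, and let $\Gamma=\max_j\Gamma_j$. The function $\Gamma_j$ does not depend on $\epsilon_{\mathrm{De}(j)}$.

Telescoping the $r$-th powers of the partial sums along a heaviest chain gives $\Gamma^r\le r\sum_jU_j\Gamma_j^{r-1}$. By (4) and (7),
$$\mathbb E[\Gamma^r]\le r\sum_\alpha\sum_{j\in\alpha}\mathbb E[\Gamma_j^{r-1}E_{\alpha\setminus j}\,g_\alpha]\le rs\,\mathbb E[\Gamma^{r-1}D'].$$
Hence $\|\Gamma\|_r\le rs\|D'\|_r$.

Lemma 1(b), applied to the normalized weights of the nonempty antichains, gives $D-a_\emptyset\le4w\Gamma$. Since $a_\emptyset\le D'$,
$$\|D\|_r\le(1+4wrs)\|D'\|_r\le5wkr\,\|D'\|_r.\tag{9}$$

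**Step 5: duality.** From $k!\ge(k/e)^k$ and $s\le w$ we get
$$\sum_{s=1}^kc_s\le k\ln(e^{9/4}w/k)\le\Lambda.$$
A $0$-selection has $D=g_\emptyset$. Iterating (8) or (9), and using $r-1=1/(q-1)$, we obtain $\|D\|_r\le N_q\|\sum_\alpha g_\alpha\|_r$ for every $k$-selection.

Let $\alpha^*$ attain the maximum in $\mathcal Mh$, with ties broken in a fixed order. For bounded $\phi\ge0$, take $g_\alpha=\phi\,\mathbf 1[\alpha^*=\alpha,\ \mathrm{width}(C)\le w]$. Then
$$\mathbb E[\phi\,\mathcal Mh]=\mathbb E[hD]\le N_q\|h\|_q\|\phi\|_r.$$
This proves the norm bound.

**Step 6: rare events.** If $0\le h\le1$ and $\mathbb Eh\le p<1$, then $\mathbb E\,\mathcal Mh\le N_q\,p^{1-1/r}$.

For $L>\Lambda$, choose $r=\sqrt{L/\Lambda}$, as in the usual conversion of Rényi bounds to tail bounds (Bun and Steinke, 2016). The first form of $N_q$ gives $e^{-(\sqrt L-\sqrt\Lambda)^2}$. For $L\le\Lambda$, the first term of $\Psi$ equals $1$ and is trivial.

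Choosing $r=1+L/k$ in the second form gives at most $(5w(k+L))^k\,p\,e^k$. Since $5e<14$, the proof is complete. ∎

**Proof of Theorem 1.** Apply Proposition 1 to $h_0$ on the SCM over $V_0$, with eligible set $C\cap V_0$, and use (5). ∎

**Proof of Corollary 1.** For bounded $f$, let $F(x)$ be the maximum of $P_x^\alpha f$ over covering fixes with $\alpha\cap V_0\subseteq C$. Jensen's inequality gives $e^F\le(\max_\alpha P_x^\alpha e^{f/q})^q$. Apply (1) with $k=w$ and let $q\to\infty$:
$$\mathbb E\big[\mathbf 1[W=w]\,e^F\big]\le10^w\,Pe^f.$$
This also holds for $w=0$, where $F=P_x^Rf$.

Multiplying by $20^{-w}$ and summing gives $\mathbb E[20^{-W}e^F]\le2Pe^f$. By Jensen's inequality again,
$$\nu f\le\mathbb EF\le\ln Pe^f+\mathbb E[W]\ln20+\ln2.$$
The claim follows from $\ln20<3$ and the Donsker–Varadhan formula $\mathrm{KL}(\nu\|P)=\sup_f(\nu f-\ln Pe^f)$. ∎

### B.3 Proof of Theorem 2

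Give the nodes of $S$ independent bits as their noises, and make the other non-target nodes deterministic. Each non-target node records its own bit, if it has one, and all bits recorded by its parents. The target's parents then determine every bit.

A counterfactual fix redraws exactly the selected bits. If $S$ is an antichain, so does an interventional fix.

**Case $d=\lfloor m/k\rfloor<e^{12}$.** Use $k$ fair bits, and select those equal to one. Let $B$ be the event that at most $3k/8$ of these bits are ones. Hoeffding's inequality gives $P(B)\le e^{-k/32}$. After the fix, the expected number of ones is $k/4$. By Markov's inequality, $B$ then has probability at least $1/3$.

**Case $d\ge e^{12}$.** Put $\ell=\ln d$ and $\rho=\ell^2/d$. Use $k$ groups of $d$ bits, each bit equal to one with probability $1/\ell$.

We construct an approximate asymmetric covering code (compare Cooper et al., 2002). Include each string of $\{0,1\}^d$ in a set $H$ independently with probability $\rho$. Call a string *repairable* if changing one of its ones to zero gives a member of $H$. Averaged over $H$, a group lies in $H$ with probability $\rho$, and is not repairable with probability $(1-\rho/\ell)^d\le1/d$. By Markov's inequality, some $H$ makes these probabilities at most $3\rho$ and $3/d$. Fix such an $H$.

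In each repairable group, select a bit that witnesses repairability. After the fix, a group lies outside $H$ with probability at most $3/d+1/\ell\le2/\ell$. Let $B$ be the event that at most $4k/\ell$ groups lie outside $H$. By Markov's inequality, the repaired sample is in $B$ with probability at least $1/2$.

Under $P$, a union bound gives $P(B)\le2^k(3\rho)^{k(1-4/\ell)}$. Hence
$$\frac1k\ln\frac1{P(B)}\ge\Big(1-\frac4\ell\Big)(\ell-2\ln\ell-\ln3)-\ln2\ge\ell-2\ln\ell-6.\qquad∎$$

For the optimality of Corollary 2(a), take $S$ to be an antichain and $X_n=\mathbf 1_B+\epsilon_n$, with $\epsilon_n$ uniform on $[0,1)$. Let the fitted model omit the term $\mathbf 1_B$. Then $\eta=P(B)$, while the total variation error at the selected fix is $P_x^\alpha(B)$, whose mean is at least $1/3$.

### B.4 Proof of Theorem 3

By (5), we may work on $V_0$ with the function $h_0$. Replace each node $j$ by two nodes $j^-\to j^+$, and each edge $i\to j$ by $i^+\to j^-$. The noise of $j^-$ is a pair $(\xi_j^0,\xi_j^1)$ of independent copies of $\epsilon_j$. The noise of $j^+$ is a fair bit $\sigma_j$.

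Generate the observed sample from $\epsilon_j=\xi_j^{\sigma_j}$, and the fix values from $\epsilon'_j=\xi_j^{1-\sigma_j}$. This gives the required joint law.

Membership of $j$ in $\mathcal R^+$ is symmetric in its two draws, so it does not depend on $\sigma_j$. Thus $C=\{j^+:j\in\mathcal R^+\}$ satisfies the hypothesis of Proposition 1 in the split graph. Its width is $W^+$.

**Inequality (3).** Let $\gamma=\gamma(\epsilon)$ maximize $E_\gamma h_0$ over antichains in $\mathcal R_{\rm cand}$ of size at most $k$. Let $\tilde h$ be the mean of $h_0$ when the nodes of $\gamma$ use $\epsilon'_\gamma$ and their strict descendants are redrawn. Then $\mathbb E[\tilde h\mid\epsilon]=E_\gamma h_0$.

Given $\epsilon$, the variable $\tilde h$ depends only on $\epsilon'_\gamma$. The width $W^+$ depends only on the $\epsilon'_j$ with $j\notin\mathcal R_{\rm cand}$. The two are conditionally independent, so
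$$\mathbb E\big[\mathbf 1[W^+\le w]\,E_\gamma h_0\big]=\mathbb E\big[\mathbf 1[W^+\le w]\,\tilde h\big].$$

Now redraw $\gamma^+=\{j^+:j\in\gamma\}$ and its descendants in the split graph. Since $\gamma$ is an antichain, its nodes keep their pairs and their ancestors. With probability at least $2^{-k}$, all their bits flip. Hence $\tilde h\le2^kE_{\gamma^+}h_0$, and Proposition 1 gives (3).

**Item 1.** A fix value and an observed value have the same joint law with the ancestors. So $\Pr(j\in\mathcal R^+)\le2P(j\in\mathcal R_{\rm cand})$ for $j\in V_0$. Sum over $j$.

**Item 2.** For $t>w$, let $h_t=\mathbf 1[\mathrm{width}(\mathcal R_{\rm cand}\cap V_0)\ge t]$. Its mean is at most $e^{-9t}$.

On the event $W^+=t$, take an antichain $\gamma\subseteq\mathcal R^+\cap V_0$ of size $t$. Redrawing at $\gamma^+$ selects a passing value at every node of $\gamma$ with probability at least $2^{-t}$. Hence $E_{\gamma^+}h_t\ge2^{-t}$. Proposition 1, with budget and width both equal to $t$, gives
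$$\Pr(W^+=t)\le2^t\exp\big(-t(3-\sqrt{\ln10})^2\big)\le e^{-3t/2}.$$
The sum over $t>w$ is at most $e^{-w}$. ∎

### B.5 Proof of Corollary 2

Let $\rho_i(x_i,\mathrm{Pa}_i)\in[0,1]$ be the density of the common part $P_i\wedge\hat P_i$ with respect to $P_i$. Put $\rho=\prod_i\rho_i$. Then $P(1-\rho)\le\sum_iP(1-\rho_i)=\eta$.

Composing the kernels $P_i\wedge\hat P_i$ over $i\in\mathrm{De}(\alpha)$ gives a measure that lies below both $P_x^\alpha$ and $\hat P_x^\alpha$. Its density with respect to $P_x^\alpha$ is $\prod_{i\in\mathrm{De}(\alpha)}\rho_i\ge\rho$. Consequently,
$$\mathrm{tvd}(P_x^\alpha,\hat P_x^\alpha)\le P_x^\alpha(1-\rho),\qquad\hat P_x^\alpha(A)\le P_x^\alpha(1-\rho\mathbf 1_{A^c}).$$
The two integrands take values in $[0,1]$ and do not depend on $\alpha$. Their means under $P$ are at most $\eta$ and $P(A)+\eta$. Inequality (2) gives (a) and (b).

For (c), couple the true and fitted noises optimally at each redrawn node. Let $y$ and $\hat y$ be the two repaired samples. They agree outside $\mathrm{De}(\alpha)$, and inside it
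$$|y_i-\hat y_i|\le K\sum_{l\to i}|y_l-\hat y_l|+|f_i-\hat f_i|(\mathrm{Pa}_i(y))+|\epsilon_i-\hat\epsilon_i|.$$
Unrolling this recursion and taking expectations gives
$$\Delta_\alpha\le\sum_i\kappa_i\big(P_x^\alpha|f_i-\hat f_i|+d_i\big).$$
Apply (2) to each function $|f_i-\hat f_i|/M$. For IDI's screen, use (3) in place of (2) throughout. ∎
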